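# CONTINUITY OF THE STEEPEST DESCENT DIRECTION AND UNIQUENESS OF ITS FLOW FOR BISHOP-PHELPS DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable domination structure of Bishop-Phelps type is built from one norm and a varying linear functional. We ask how the norm affects the stability of the steepest descent-like method of Bouza and Tammer. For every norm, we show that the worst-case modulus of continuity of the search direction, as a function of a bounded Jacobian with at least two columns, is equivalent to $\sqrt{\rho}$, where $\rho$ is the modulus of smoothness. Hence the steepest descent flow has unique trajectories whenever the Jacobian and the functional are locally Lipschitz and $\int_0^1\rho(\delta)^{-1/2}d\delta=\infty$. For norms definable in an o-minimal structure, this integral condition is also necessary for uniqueness for all such data. As a by-product, we obtain two strongly convex $C^\infty$ functions on the plane whose classical multiobjective steepest descent flow leads from one starting point to two different Pareto optimal values.

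**Keywords.** Bishop-Phelps cone; Modulus of smoothness; Steepest descent flow; Variable domination structure.

## 1. Introduction

If the preferences of a decision maker depend on the outcome, a single ordering cone cannot describe them. Following Yu [1], one then attaches a cone $K(y)$ to each outcome $y\in\mathbb R^m$, $m\ge2$, and studies the problem
$$K-\min F(x),\qquad F:\mathbb R^n\to\mathbb R^m;$$
see [2] for theory and applications. A tractable class of such structures, studied in [3], consists of the **Bishop-Phelps cones**
$$K(y)=\{z\in\mathbb R^m:\ \|z\|\le l(y)^Tz\}. \tag{1.1}$$
Here $\|\cdot\|$ is a fixed norm, $l$ is continuous, and $\|l(y)\|_*>1$ in the dual norm. For this class, Bouza and Tammer [4] proposed a descent method with the following search direction. We write $|\cdot|$ for the Euclidean norm and $\nabla F(x)\in\mathbb R^{m\times n}$ for the Jacobian.

**Definition 1.1.** For $A\in\mathbb R^{m\times n}$ and $l\in\mathbb R^m$, the **steepest descent direction** $v(A,l)$ is the solution of
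$$\min_{v\in\mathbb R^n}\ l^TAv+\|Av\|+|v|^2/2. \tag{1.2}$$
For $F\in C^1$, a **trajectory** is a $C^1$ solution of
$$\dot x=V(x),\qquad V(x):=v\big(\nabla F(x),\,l(F(x))\big). \tag{SD}$$

The zeros of $V$ are the stationary points of the problem, and the iterations in [4] are explicit Euler steps for (SD). The convergence analysis in [4] treats all norms alike, although one cone may have representations (1.1) with very different norms. This suggests our question: *for which norms is the direction stable, and for which norms does the starting point determine the trajectory?*

Continuity of steepest descent directions was proved in [5] for the Pareto cone, in [6] for a fixed cone, and in [7] for variable cones. The closest quantitative result is due to Svaiter [8]. For the Pareto cone and Lipschitz gradients, he showed that the direction is Hölder continuous with exponent $1/2$, and that this exponent is optimal. Lipschitz estimates are available when the gradients stay away from affine dependence [9]. The flow for the Pareto cone was studied by Attouch and Goudou [10] and by Attouch, Garrigos and Goudou [11], who proved existence and convergence of trajectories for convex objectives. Uniqueness in general was left open there, and we are not aware of a later answer.

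Our answer is given in terms of the modulus of smoothness $\rho$ of the norm.

1. For every norm and every $n\ge2$, the worst-case modulus of continuity of $v(\cdot,l)$, over bounded $A$ and $l$, is equivalent to $\sqrt\rho$ (Theorem 3.2). In particular, for the Euclidean norm the direction is globally Lipschitz in $A$, with no rank condition.
2. If $\int_0^1\rho(\delta)^{-1/2}d\delta=\infty$, then trajectories are unique whenever $\nabla F$ and $l$ are locally Lipschitz (Theorem 4.1).
3. For norms definable in an o-minimal structure, which include all polyhedral and all $\ell_p$ norms, the converse holds. If the integral is finite, uniqueness fails already for a constant cone and a $K$-convex function of two variables (Theorem 4.3).
4. The flow of [10, 11] can branch for two strongly convex $C^\infty$ objectives, and the branches can converge to different Pareto optimal values (Theorem 5.1).

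Section 2 collects the tools. Section 3 treats the direction, and Section 4 the trajectories. Section 5 contains examples, including the Pareto cone.

## 2. Preliminaries

Matrices carry the norm $\|A\|=\max_{|v|\le1}\|Av\|$. For $\|e\|=1$ and $\delta\ge0$, put
$$\rho(e,\delta)=\max_{\|h\|\le1}\frac{\|e+\delta h\|+\|e-\delta h\|}{2}-1,\qquad \rho(\delta)=\max_{\|e\|=1}\rho(e,\delta).$$
The function $\rho$ is the **modulus of smoothness**. It is convex and $\rho(0)=0$, so $\rho(\delta)/\delta$ is nondecreasing. Moreover, there is an absolute constant $C_0$ such that
$$\sqrt{1+\delta^2}-1\le\rho(\delta)\le\delta,\qquad \rho(\lambda\delta)\le C_0\lambda^2\rho(\delta)\quad(\lambda\ge1); \tag{2.1}$$
see [12, Section 1.e] and [13]. In particular, $\delta\le2\sqrt{\rho(\delta)}$ for $\delta\le1$.

For a vector $l$ with $\|l\|_*>1$, we write
$$\varphi(z)=l^Tz+\|z\|,\qquad \Lambda=1+\|l\|_*.$$
Then $\varphi$ is the support function of the ball $\{w:\|w-l\|_*\le1\}$. Its subgradients at $z$ are the elements $w$ of this ball with $w^Tz=\varphi(z)$. They satisfy $\|w\|_*\le\Lambda$.

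**Proposition 2.1.** *We have $v=v(A,l)$ if and only if $v=-A^Tw$ for some $w\in\partial\varphi(Av)$. In this case $|v|^2=-\varphi(Av)\le\Lambda\|Av\|$. If $\lambda>0$ and $O$ is orthogonal, then $v(\lambda AO,l)=\lambda O^Tv(A,l)$.*

*Proof.* The first assertion is the optimality condition for (1.2). It gives $\varphi(Av)=w^TAv=-|v|^2$. The last assertion follows from the first, because $\partial\varphi$ is constant on open rays. □

We use two classical theorems on differential equations [14]. By Peano's theorem, a continuous vector field has local solutions in both time directions, and they can be continued as long as they stay in a compact set. By Osgood's theorem, solutions are unique if, locally, $|V(x)-V(x')|\le\mu(|x-x'|)$ for a continuous increasing function $\mu$ with $\mu(0)=0$ and $\int_0^1d\delta/\mu(\delta)=\infty$.

A norm is called **definable** if its graph belongs to an o-minimal structure on the real field. Examples are the semialgebraic norms and the norms given by finitely many algebraic operations, exponentials and logarithms. We need the following facts [15, 16].

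- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,1)$ is monotone near $0$.
- A semialgebraic real function on $(0,1)$ either vanishes near $0$ or is asymptotic at $0$ to $c\delta^p$, with $c\ne0$ and $p$ rational.

## 3. Continuity of the Steepest Descent Direction

We begin with the upper estimate. As in [8], we compare two instances of the subproblem. The improvement comes from keeping the term that measures the monotonicity of $\partial\varphi$.

**Theorem 3.1.** *Let $v=v(A,l)$ and $\|A'-A\|\le\delta$. Then*
$$|v(A',l)-v|\le\Lambda\delta+|v|\sqrt{\frac2\Lambda\,\rho\Big(\frac{\Lambda\delta}{|v|}\Big)}, \tag{3.1}$$
*where the last term is read as zero if $v=0$. Moreover,*
$$|v(A,l')-v(A,l)|\le\|A\|\,\|l'-l\|_*. \tag{3.2}$$

*Proof.* Put $v'=v(A',l)$, $E=A'-A$, $z=Av$, $z'=A'v'$ and $y=Ev$. Choose $w\in\partial\varphi(z)$ and $w'\in\partial\varphi(z')$ with $v=-A^Tw$ and $v'=-A'^Tw'$. Let $\Gamma=(w'-w)^T(z'-z)$. We have
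$$w^Tz=-|v|^2,\quad w'^Tz'=-|v'|^2,\quad w'^Tz=-v^Tv'-w'^TEv,\quad w^Tz'=-v^Tv'+w^TEv'.$$
Therefore,
$$|v'-v|^2=(w'-w)^Ty-\Gamma-w^TE(v'-v). \tag{3.3}$$
Since $(w'-w)^Tz'\ge0$, we have $\Gamma\ge\varphi(z)-w'^Tz$. Hence
$$(w'-w)^Ty-\Gamma\le w'^T(z+y)+w^T(z-y)-2\varphi(z)\le Q,$$
where
$$Q:=\varphi(z+y)+\varphi(z-y)-2\varphi(z)=\|z+y\|+\|z-y\|-2\|z\|.$$
Thus (3.3) gives $|v'-v|^2\le Q+\Lambda\delta|v'-v|$, and so $|v'-v|\le\Lambda\delta+\sqrt Q$.

If $v=0$, then $Q=0$. Otherwise $\|z\|\ge|v|^2/\Lambda$ by Proposition 2.1, and the monotonicity of $\rho(\delta)/\delta$ yields
$$Q\le2\|z\|\,\rho\Big(\frac{\delta|v|}{\|z\|}\Big)\le\frac{2|v|^2}{\Lambda}\,\rho\Big(\frac{\Lambda\delta}{|v|}\Big).$$
This proves (3.1). Finally, $v(A,l)$ is the image of $-A^Tl$ under the proximal map of $\|A\cdot\|$. Proximal maps are nonexpansive, which gives (3.2). □

Put $B=\Lambda\max\{1,\|A\|\}$. Then $|v|\le B$, and (2.1) gives $|v|^2\rho(\Lambda\delta/|v|)\le|v|^2\rho(B\delta/|v|)\le C_0B^2\rho(\delta)$. Consequently, with an absolute constant $C$,
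$$|v(A',l)-v(A,l)|\le C\Lambda\max\{1,\|A\|\}\sqrt{\rho(\delta)}\qquad\text{if }\|A'-A\|\le\delta\le1. \tag{3.4}$$
In particular, $v$ is jointly continuous, and trajectories exist.

The lower estimates rest on a two-dimensional configuration.

**Definition 3.1.** Fix $l$. A pair $(z,h)$ of vectors in $\mathbb R^m$ is **adapted** if $\varphi(z)=-1$ and $w^Th=0$ for some $w\in\partial\varphi(z)$. Its **profile** is
$$\psi(b)=\varphi(z+bh)+1,\qquad b\in\mathbb R.$$

The profile is convex and nonnegative, and $\psi(0)=0$. The next lemma is a version of the known fact that smoothness can be tested in tangent directions; compare [13].

**Lemma 3.1.** *Let $\|e\|=1$, $\gamma:=l^Te-1>0$, $z=-e/\gamma$ and $0<b\le\gamma/(2\Lambda)$. There is an adapted pair $(z,h)$ with*
$$\|h\|\le\frac2\gamma\Big(1+\frac\Lambda\gamma\Big),\qquad \psi(b)\ge\frac{2}{3\gamma}\,\rho(e,b).$$

*Proof.* Clearly $\varphi(z)=-1$. Take $w\in\partial\varphi(z)$, and choose $y$ with $\|y\|\le b/\gamma$ and
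$$\varphi(z+y)+\varphi(z-y)-2\varphi(z)=2\rho(e,b)/\gamma.$$
After changing the sign of $y$ if necessary, $\varphi(z+y)-w^T(z+y)\ge\rho(e,b)/\gamma$. The number $\mu=-w^T(z+y)=1-w^Ty$ lies in $[1/2,3/2]$. Define $h$ by $bh=(y+(w^Ty)z)/\mu$. Then $w^Th=0$ and $z+bh=(z+y)/\mu$, so $\psi(b)=(\varphi(z+y)+\mu)/\mu$. Both estimates follow. □

**Lemma 3.2.** *Let $(z,h)$ be adapted, with $\|z\|,\|h\|\le H$. There is $\varepsilon_0\in(0,1/16]$, depending only on $\Lambda$ and $H$, with the following property. Let $|a-1|,|\alpha|,|s|\le\varepsilon_0$, and let $A=[\,az+\alpha h,\ sh\,]\in\mathbb R^{m\times2}$. Then $v(A,l)=(v_1,v_2)$ satisfies $1/2\le v_1\le2$, and the slope $\nu=v_2/v_1$ satisfies:*

(i) *$|\nu|\le2\Lambda H|s|$, and $\nu=0$ if $\alpha=0$;*

(ii) *$s\nu\le0$ if $\alpha\ge0$;*

(iii) *$s\nu\le-b/2$ if $b>0$, $\alpha\ge2b$ and $s^2\psi(b)\ge b^2$.*

*Proof.* If $\alpha=0$, then Proposition 2.1, with the subgradient from Definition 3.1, gives $v=(a,0)$. Comparing $A$ with $[z,0]$ by (3.1) and using $\rho(\delta)\le\delta$, we obtain
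$$|v-(1,0)|\le3\Lambda H\varepsilon_0+\sqrt{6H\varepsilon_0}\le1/2$$
for small $\varepsilon_0$.

Now $Av=av_1(z+ch)$ with $c=(\alpha+s\nu)/a$. So $v=-A^Tw$ for some $w\in\partial\varphi(z+ch)$. With $\beta=w^Th$, this gives
$$\nu=-s\beta/v_1,\qquad \beta\in\partial\psi(c),\qquad|\beta|\le\Lambda H,$$
and (i) follows.

If $\alpha\ge0$ and $s\nu>0$, then $c>0$ and $\beta\ge0$. Hence $s\nu=-s^2\beta/v_1\le0$, a contradiction. This proves (ii).

Under the assumptions of (iii), suppose that $s\nu>-b/2$. Then $c\ge b$, so $\beta\ge\psi(c)/c\ge\psi(b)/b$. Hence $s\nu\le-s^2\psi(b)/(2b)\le-b/2$, again a contradiction. □

**Theorem 3.2.** *For $n\ge2$, let*
$$\omega(\delta)=\sup\big\{|v(A',l)-v(A,l)|:\ \|A\|,\|A'\|\le2,\ \|A'-A\|\le\delta,\ \|l\|_*=2\big\}.$$
*There are absolute constants $c,C>0$, independent of $m$, $n$ and the norm, such that*
$$c\sqrt{\rho(\delta)}\le\omega(\delta)\le C\sqrt{\rho(\delta)}\qquad(0<\delta\le1).$$

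*Proof.* The upper bound is (3.4). For the lower bound we may take $n=2$, since zero columns can be added. Let $\varepsilon_0$ correspond to $\Lambda=3$ and $H=8$, and put $b=\varepsilon_0\delta/2$. Choose a unit vector $e$ with $\rho(e,b)=\rho(b)$, and $l$ with $\|l\|_*=l^Te=2$. Lemma 3.1 gives an adapted pair with $z=-e$, $\|h\|\le8$ and $\psi(b)\ge\frac23\rho(b)$. Put $s=b/\sqrt{\psi(b)}$.

**Case 1:** $s\le\varepsilon_0$. The matrices $[z,sh]$ and $[z+2bh,sh]$ are admissible in the definition of $\omega(\delta)$. By Lemma 3.2, $v_2=0$ for the first and $|v_2|\ge b/(4s)$ for the second. Thus $\omega(\delta)\ge\sqrt{\psi(b)}/4$.

**Case 2:** $s>\varepsilon_0$. Then $\sqrt{\psi(b)}<\delta/2$, while the matrices $[z,0]$ and $(1+\delta)[z,0]$ show that $\omega(\delta)\ge\delta$.

In both cases $\omega(\delta)\ge\frac14\sqrt{2\rho(b)/3}$, and (2.1) completes the proof. □

## 4. Uniqueness of the Trajectories

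**Definition 4.1.** The norm has the **uniqueness property** if the following holds for every $n$, every $F:\mathbb R^n\to\mathbb R^m$ with locally Lipschitz Jacobian, and every structure (1.1) with locally Lipschitz $l$: two trajectories with the same starting point coincide as long as both are defined.

**Theorem 4.1.** *Every norm with*
$$\int_0^1\frac{d\delta}{\sqrt{\rho(\delta)}}=\infty \tag{4.1}$$
*has the uniqueness property. If $\rho(\delta)=O(\delta^2)$, then $V$ is locally Lipschitz for all data as in Definition 4.1.*

*Proof.* The maps $\nabla F$ and $l\circ F$ are locally Lipschitz. By (3.2), (3.4) and (2.1), every point has a neighborhood on which $|V(x)-V(x')|\le C\sqrt{\rho(|x-x'|)}$ for some $C$. This gives the second assertion, and Osgood's theorem gives the first. □

The converse does not follow from Theorem 3.2. The unfavorable matrices must be the Jacobians of a single function, and two trajectories must meet them at every scale. We achieve this with a chain of small cells, each of which separates two nearby trajectories by a fixed factor.

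From now on $l$ is constant. Consider an objective function of two variables $(t,u)$. We call a $C^1$ function $U$ a **descent graph** if, at every point $(t,U(t))$, the steepest descent direction has a positive first component and slope $U'(t)$. After a change of parameter, a descent graph is a trajectory.

Put $M=2\exp(32)$. Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$, such that $0\le\theta'\le2$, and $\theta'\ge1$ wherever $1/M\le\theta\le1/2$. Fix also $\chi\in C_c^\infty(-5,5)$ with $\chi=1$ on $[-4,4]$.

**Lemma 4.1.** *Let $(z,h)$, $H$ and $\varepsilon_0$ be as in Lemma 3.2. Let $b,\kappa,\tau>0$, put $s=\kappa\tau$ and $D=8b/\kappa$, and assume that*
$$s\le\min\Big\{\frac{\varepsilon_0}{16},\frac1{8\Lambda H}\Big\},\qquad D\le\tau,\qquad s^2\psi(b)\ge M^2b^2. \tag{4.2}$$
*Let $I$ be a closed interval of length $3\tau$, and let $a$ be continuous on $I$ with $|a-1|\le\varepsilon_0$. Let $u^*\in\mathbb R$ and $\Delta\in[0,D]$.*

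*Then there is $g\in C_c^\infty\big(\operatorname{int}I\times(u^*-5\tau,u^*+5\tau)\big)$ such that:*

(i) *$|\nabla^jg|\le C_j\kappa\tau^{2-j}$ for all $j\ge0$, with absolute constants $C_j$;*

(ii) *the function $\big(\int a\,dt\big)z+g(t,u)h$ has descent graphs $U^-\le U^+$ over $I$, with slopes in $[-1/4,1/4]$, whose values at the right endpoint are $u^*$ and $u^*+\Delta$, and whose values at the left endpoint differ by at most $D/2$.*

*Proof.* We may assume that $I=[0,3\tau]$ and $u^*=0$. For a parameter $\zeta\in[-2\tau,2\tau]$, to be chosen below, put
$$S(t)=-s\,\theta(t/\tau)\,\theta(3-t/\tau),\qquad \xi(t)=\zeta\,\theta(2-t/\tau),$$
$$g(t,u)=S(t)\,(u-\xi(t))\,\chi(u/\tau).$$
Assertion (i) follows by scaling.

For $|u|\le4\tau$, the Jacobian is $[az+\alpha h,\,Sh]$, where
$$\alpha=S'(u-\xi)-S\xi',\qquad|\alpha|\le16s.$$
So Lemma 3.2 applies. In this strip, the descent graphs are the solutions of an equation $U'=\nu(t,U)$, where $\nu$ is continuous and $|\nu|\le1/4$. We solve it from right to left. The slope bound keeps all solutions used below inside the strip.

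*Step 1: the interval $[2\tau,3\tau]$.* Here $\xi=0$, $S\le0$, $0\le S'\le2\kappa$ and $\alpha=S'u$. By Lemma 3.2(i), $U^-=0$ is a solution. Let $U^+$ be a solution with $U^+(3\tau)=\Delta$, continued by zero to the left if it reaches zero. By Lemma 3.2(i) and (ii), $U^+$ is nondecreasing. We claim that
$$\Delta_1:=U^+(2\tau)\le D/4.$$

Suppose not. On the subinterval where $s/M\le|S|\le s/2$, we have $S'\ge\kappa$. There $\alpha\ge\kappa D/4=2b$ along $U^+$, and $S^2\psi(b)\ge b^2$. Lemma 3.2(iii) gives
$$(U^+)'\ge\frac{b}{2|S|}\ge\frac{b}{4\kappa}\,\frac{S'}{|S|}.$$
Integrating, we obtain $\Delta-\Delta_1\ge\frac b{4\kappa}\log(M/2)=D$. This contradicts $\Delta\le D$.

If $\Delta_1=0$, we take $\zeta=0$ and continue both graphs by the same solution, which finishes the proof. So let $\Delta_1>0$.

*Step 2: the interval $[0,\tau]$.* Here $\xi=\zeta$. In the variable $r=u-\zeta$, the equation does not depend on $\zeta$. Put $N=\lfloor\tau/\Delta_1\rfloor$, so that $\tau/2\le N\Delta_1\le\tau$. For $j=0,\dots,N$, choose a solution $r_j$ with $r_j(\tau)=j\Delta_1$. By the slope bound,
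$$r_N(0)-r_0(0)\le N\Delta_1+\tau/2\le2N\Delta_1.$$
Hence $r_{j+1}(0)-r_j(0)\le2\Delta_1$ for some $j<N$. Fix this $j$. If $r_{j+1}$ meets $r_j$, we let it follow $r_j$ to the left of the last meeting point. Thus $r_j\le r_{j+1}$, and $r_{j+1}(0)-r_j(0)\le D/2$.

*Step 3: the interval $[\tau,2\tau]$.* Here $S=-s$ and $\alpha=s\xi'$, so $\nu$ does not depend on $u$. The graphs of Step 1 therefore keep their distance $\Delta_1$. Moreover, $U^-(\tau)=-\int_\tau^{2\tau}\nu\,dt$ is a continuous function of $\zeta$ with absolute value at most $\tau/4$. By the intermediate value theorem, some $\zeta\in[-2\tau,2\tau]$ satisfies
$$U^-(\tau)-\zeta=j\Delta_1.$$
With this $\zeta$, we continue $U^-$ and $U^+$ over $[0,\tau]$ by $\zeta+r_j$ and $\zeta+r_{j+1}$. □

Recall that, for a constant cone $K$, the function $F$ is **$K$-convex** if $\lambda F(x)+(1-\lambda)F(x')-F(\lambda x+(1-\lambda)x')\in K$ for all $x,x'$ and $\lambda\in[0,1]$.

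**Theorem 4.2.** *Let $e_k$ be unit vectors such that the numbers*
$$c_k=\|e_{k+1}-e_k\|+\frac{2^{-k}}{\sqrt{\rho(e_k,2^{-k})}}$$
*are finite and summable. Let $e=\lim e_k$, and let $l$ be a constant vector with $l^Te>1$. Then, for every $\eta>0$, there is $R:\mathbb R^2\to\mathbb R^m$ with $\eta$-Lipschitz Jacobian such that*
$$F(x)=\tfrac12|x|^2e+R(x)$$
*is $K$-convex and has two different trajectories with the same nonstationary starting point. In addition:*

(a) *if $c_k=O(q_0^k)$ for some $q_0\in(0,1)$, then $R$ can be chosen in $C^\infty$;*

(b) *if $e_k=e$ for all $k$, then $R$ vanishes on a closed disc centered at $0$, which the two trajectories first reach at different boundary points.*

*Proof.* *Step 1: the parameters.* We consider only large $k$. Put $b_k=2^{-k}$, $z_k=-e_k/(l^Te_k-1)$ and $z_\infty=\lim z_k$. Lemma 3.1 gives adapted pairs $(z_k,h_k)$, bounded by a common constant $H$. Their profiles $\psi_k$ satisfy
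$$\sigma_k:=\|z_{k+1}-z_k\|+\frac{Mb_k}{\sqrt{\psi_k(b_k)}}=O(c_k).$$

Fix a small $\kappa>0$. In general, let $q=1$ and $\tau_k=\sigma_k/\kappa$. In case (a), take instead $\max\{q_0,1/2\}<q<1$ and $\tau_k=k^{-2}$. Put
$$\kappa_k=\kappa q^k,\qquad s_k=\kappa_k\tau_k,\qquad D_k=8b_k/\kappa_k,\qquad t_k=4\sum_{i\ge k}\tau_i.$$
In both cases $t_k\to0$, $s_k\to0$, $D_{k+1}\ge D_k/2$, and $s_k\ge\sigma_k$ for large $k$. Also,
$$D_k/\tau_k=8b_k/s_k\le8\sqrt{\psi_k(b_k)}/M\to0,$$
because $\psi_k(b_k)\le\Lambda Hb_k$. Hence (4.2) holds for all $k\ge k_0$, if $k_0$ is large. Let $a(t)=\exp(-2t)$. We enlarge $k_0$ so that $t_{k_0}\le\varepsilon_0/2$. Then $|a-1|\le\varepsilon_0$ on $[0,t_{k_0}]$.

*Step 2: the chain of cells.* Define a curve $Z$ by
$$Z(t)=z_{k+1}+\theta\Big(\frac{t-t_{k+1}}{\tau_k}\Big)(z_k-z_{k+1})\qquad\text{on }[t_{k+1},t_k],\ k\ge k_0.$$
For $t\le0$, put $Z(t)=z_\infty$. For $t\ge t_{k_0}$, put $Z(t)=z_{k_0}+\theta(t-t_{k_0})(z_\infty-z_{k_0})$. Then $Z=z_k$ on $I_k=[t_{k+1}+\tau_k,t_k]$, and $\varphi(Z)\le-1$ everywhere by convexity. We shall use the function
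$$\widetilde F(t,u)=-\tfrac12a(t)z_\infty+\widetilde R(t,u),\qquad \widetilde R(t,u)=\int_0^ta\,(Z-z_\infty)+\sum_{k\ge k_0}g_k(t,u)h_k,$$
where $g_k$ comes from Lemma 4.1 on $I_k$. Outside the strips over the intervals $I_k$, its Jacobian is $[aZ,0]$ and the direction is $(-a\varphi(Z),0)$. There, constant functions are descent graphs.

We choose the $g_k$ inductively, together with two descent graphs. Start with $U^-(t_{k_0})=0$ and $U^+(t_{k_0})=D_{k_0}$. Suppose that $0\le U^+(t_k)-U^-(t_k)\le D_k$. Lemma 4.1, applied with these endpoint values, provides $g_k$ and extends both graphs over $I_k$. We continue them as constants over $[t_{k+1},t_{k+1}+\tau_k]$. Then
$$0\le U^+(t_{k+1})-U^-(t_{k+1})\le D_k/2\le D_{k+1}.$$
The slopes are bounded and $D_k\to0$. So both graphs tend to the same point $(0,u_\infty)$ as $t\downarrow0$. The graphs and the supports of the $g_k$ lie in $\{|u|<1\}$.

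*Step 3: regularity.* On $[t_{k+1},t_k]$ we have
$$\|Z-z_\infty\|\le\sum_{i\ge k}s_i\le\kappa_kt_k,\qquad \|Z^{(j)}\|\le C_j\kappa_k\tau_k^{1-j}\quad(j\ge1).$$
Together with Lemma 4.1(i), this gives, on the strip over $[t_{k+1},t_k]$,
$$\|\widetilde R\|+\|\nabla\widetilde R\|\le C\kappa_kt_k,\qquad\|\nabla^j\widetilde R\|\le C_j\kappa_k\tau_k^{2-j}\quad(j\ge2), \tag{4.3}$$
with constants independent of $k$ and $\kappa$. For $t\ge t_{k_0}$, the first two derivatives of $\widetilde R$ are $O(\kappa)$ as well.

The function $\widetilde R$ is smooth for $t>0$ and zero for $t\le0$. By (4.3), it is $C^1$, and its Jacobian is bounded by $C\kappa$ and is $C\kappa$-Lipschitz. In case (a), all the bounds in (4.3) tend to zero as $k\to\infty$, so $\widetilde R\in C^\infty$.

The direction field of $\widetilde F$ is thus continuous, and it equals $(1,0)$ on $t=0$. Hence $U^\pm$ are descent graphs on the closed interval $[0,t_{k_0}]$.

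*Step 4: polar coordinates.* Let $\Psi(t,u)=\exp(-t)(\cos u,\sin u)$, $|u|<\pi$. Under $\Psi$, the integral term of $\widetilde R$ becomes a radial function that is constant near $0$ and vanishes outside the unit disc. The sum of the remaining terms has compact support in the chart. Therefore $\widetilde F=F_0\circ\Psi$, where
$$F_0(x)=-\tfrac12|x|^2z_\infty+R_0(x)$$
is defined on $\mathbb R^2$ and $\nabla R_0$ is $C\kappa$-Lipschitz. In case (a), $R_0\in C^\infty$.

We have $\nabla\Psi=\lambda O$ with $\lambda>0$ and $O$ orthogonal. By Proposition 2.1, $\nabla\Psi$ maps the direction of $\widetilde F$ to $\lambda^2$ times the direction of $F_0$. So the images of the two graphs are trajectories of $F_0$, after a change of parameter. They start at the same nonstationary point and first reach the circle of radius $\exp(-t_{k_0})$ at different points.

Put $F=(l^Te-1)F_0$. This only rescales time, and $F$ has the stated form if $\kappa$ is small. Assertion (b) holds because then $Z=z_\infty$. Finally,
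$$\lambda F(x)+(1-\lambda)F(x')-F(\lambda x+(1-\lambda)x')=\tfrac12\lambda(1-\lambda)|x-x'|^2(e+y)$$
for some $y$ with $\|y\|\le C\kappa$. Since $e\in\operatorname{int}K$, the function $F$ is $K$-convex for small $\kappa$. □

We can now characterize the uniqueness property.

**Theorem 4.3.** *A definable norm has the uniqueness property if and only if (4.1) holds. If (4.1) fails, there is a counterexample with $n=2$, a constant cone and a $K$-convex function.*

*For a semialgebraic norm, either $V$ is locally Lipschitz for all data as in Definition 4.1, or such a counterexample exists with $F\in C^\infty$.*

*Proof.* Sufficiency is Theorem 4.1. Suppose that the integral is finite. Choose a definable curve of unit vectors $e(\delta)$ with $\rho(e(\delta),\delta)=\rho(\delta)$, and put $e_k=e(2^{-k})$. Each coordinate of this curve is bounded and monotone near $0$. Hence $\sum\|e_{k+1}-e_k\|<\infty$. Since $\rho$ is increasing,
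$$\sum_{k\ge1}\frac{2^{-k}}{\sqrt{\rho(2^{-k})}}\le2\int_0^1\frac{d\delta}{\sqrt{\rho(\delta)}}<\infty.$$
So Theorem 4.2 applies, with any $l$ such that $l^T\lim e_k>1$.

If the norm is semialgebraic, then so is $\rho$, and $e(\cdot)$ can be chosen semialgebraic. By (2.1), $\rho(\delta)\sim c\delta^p$ with $1\le p\le2$. If $p=2$, Theorem 4.1 gives the Lipschitz property. Let $p<2$. The curve $e(\delta)$ approaches its limit at least as fast as a positive power of $\delta$. Thus $c_k$ decays geometrically, and Theorem 4.2(a) applies. □

## 5. Illustrative Examples

**Example 5.1** ($\ell_p$ norms). For $2\le p<\infty$, we have $\rho(\delta)\le(p-1)\delta^2/2$; see [17]. Then (3.1) becomes
$$|v(A',l)-v(A,l)|\le\big(\Lambda+\sqrt{(p-1)\Lambda}\big)\|A'-A\|$$
for all matrices $A$ and $A'$. The case $p=2$ is the norm used in the numerical examples of [4].

For $1\le p<2$, the modulus $\rho(\delta)$ has order $\delta^p$ [12], and this order is attained at $e=(1,0,\dots,0)$. By Theorem 3.2, the optimal Hölder exponent of the direction is $p/2$. For $p=\infty$, we have $\rho(e,\delta)=\delta$ at $e=(1,\dots,1)$, and the exponent is $1/2$. In these cases Theorem 4.2(a) gives branching trajectories with $F\in C^\infty$. Thus the $\ell_p$ norm has the uniqueness property exactly when $2\le p<\infty$.

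**Example 5.2** (the logarithmic threshold). For $\lambda>0$, consider a norm on $\mathbb R^2$ such that
$$\|(1,b)\|=1+b^2\log^\lambda(1/|b|)\qquad\text{for small }|b|,$$
and whose gradient is locally Lipschitz off the first axis. To obtain one, join the two prescribed arcs of the unit sphere by tangent circular arcs.

The second derivative in $b$ is $O(\log^\lambda(1/|b|))$. So near the unit sphere the gradient has modulus of continuity $O(\delta\log^\lambda(1/\delta))$. It follows that both $\rho(\delta)$ and $\rho((1,0),\delta)$ have order $\delta^2\log^\lambda(1/\delta)$. By Theorems 4.1 and 4.2, the uniqueness property holds if and only if $\lambda\le2$. For $0<\lambda\le2$, trajectories are unique although $\omega(\delta)/\delta$ is unbounded.

**Example 5.3** (one cone, two norms). Let $m=2$ and $l=(1,1)$. Both the Euclidean norm and the maximum norm give $K=\mathbb R^2_+$. With the Euclidean norm, the direction is Lipschitz by Example 5.1. With the maximum norm,
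$$\varphi(z)=\max\{z_1,\ z_2,\ 2z_1+z_2,\ z_1+2z_2\}\ge\max\{z_1,z_2\},$$
with equality on $-\mathbb R^2_+$. The minimizer of $\max_i(Av)_i+|v|^2/2$ satisfies $Av\in-\mathbb R^2_+$, so it also solves (1.2). Hence (SD) is the classical flow of [10, 11],
$$\dot x=-\operatorname{argmin}\big\{|d|:\ d\in\operatorname{conv}\{\nabla f_1(x),\nabla f_2(x)\}\big\}. \tag{5.1}$$
The next theorem shows that this flow can branch. So uniqueness depends on the norm that represents the order, and is not determined by the order itself.

**Theorem 5.1.** *There are strongly convex functions $f_1,f_2\in C^\infty(\mathbb R^2)$ with Lipschitz gradients, and two solutions of (5.1) with the same starting point, that converge to Pareto optimal points with different objective values.*

*Proof.* Apply Theorem 4.2(a) and (b) to the maximum norm, with $e_k=l=(1,1)$ and $\eta=1/4$. We obtain $F=(F_1,F_2)$ with $F_1=F_2=|x|^2/2$ on a disc $\{|x|\le r\}$. Two trajectories with a common starting point first reach this disc at different boundary points. After a rotation, these points lie strictly on opposite sides of the axis $x_2=0$.

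Let $\chi_0$ be smooth, equal to $1$ on $[0,r/2]$, positive on $[0,r)$ and zero on $[r,\infty)$. Put
$$G(x)=\varepsilon x_2\chi_0(|x|),\qquad f_1=F_1+G,\qquad f_2=F_2-G.$$
For small $\varepsilon>0$, both functions are strongly convex and have Lipschitz gradients. The two trajectories are unchanged until they reach the disc. In the disc,
$$V(x)=-x-\beta\nabla G(x),$$
where $\beta\in[-1,1]$ minimizes $|x+\beta\nabla G(x)|$. Since $|V(x)+x|=O(\varepsilon)$, for small $\varepsilon$ any continuation of either trajectory enters $\{|x|<r/2\}$ in finite time and stays there.

Near a point of the axis $x_2=0$ in the open disc of radius $r$, we have $\nabla G\ne0$ and
$$|\beta|\le\frac{|x^T\nabla G(x)|}{|\nabla G(x)|^2}=O(|x_2|).$$
Thus $|\dot x_2|=O(|x_2|)$ there. By Gronwall's inequality, neither trajectory reaches the axis in finite time.

On $\{|x|<r/2\}$ we have $V(x)=P(x)-x$, where $P$ is the projection onto the segment $\{0\}\times[-\varepsilon,\varepsilon]$. A trajectory through a point $x$ of this disc therefore converges to $P(x)$. So the second coordinates of the two limits are nonzero and have opposite signs. Since $f_1-f_2=2\varepsilon x_2$ there, the objective values differ. Each limit is the unique minimizer of a convex combination of $f_1$ and $f_2$, and hence is Pareto optimal. □

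## 6. Conclusions

In a Bishop-Phelps domination structure, the functional enters the steepest descent direction in a Lipschitz way. Any loss of regularity comes from the norm, and in the worst case it is measured by $\sqrt\rho$. For definable norms, Osgood's condition for this modulus decides the uniqueness property.

For arbitrary norms we have proved a sufficient condition for uniqueness (Theorem 4.1) and a sufficient condition for branching (Theorem 4.2). They leave a gap when the points at which the norm is least smooth move too much from one scale to the next. Our counterexamples also use infinitely many cutoff functions, so they do not decide whether trajectories can branch for real analytic objectives.
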